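\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Ens}{\mathcal{E}}
\newcommand{\Orb}{\mathcal{O}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\loc}{\mathrm{loc}}

\title{\LARGE\bf Formation Control with Monotone Interaction Laws:\\
Density of Morse--Bott--Smale Flows in the Plane\\ and an Obstruction in Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider reciprocal multi-agent (RMA) systems with one monotone attraction/repulsion law on each edge of a connected graph. We ask whether the stable and unstable manifolds of the critical formations can be made transversal by perturbing these laws alone. In the plane they can, for every connected graph: the flow is Morse--Bott--Smale for a dense $G_\delta$ set of laws. Hence every such planar system whose potential is an equivariant Morse function is a limit of structurally stable ones, and structural stability holds on an open dense set if the graph contains a spanning triangulated Laman graph (TLG). In three-dimensional space the answer depends on the graph. For a 2-connected graph, Morse--Bott--Smale systems are dense if and only if the graph is a subgraph of a TLG.
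\end{abstract}

\section{Introduction}

This paper is about the global phase portrait of reciprocal multi-agent (RMA) systems, the gradient systems used in distance-based formation control. Earlier genericity results for these systems concern their equilibria. We treat the trajectories that connect the equilibria.

We first recall the model. Let $\G=(V,E)$ be a connected simple graph with $N\ge3$ vertices, and let $m$ be $2$ or $3$. Agents $\vec x_1,\dots,\vec x_N\in\R^m$ move according to
\begin{equation}\label{MODEL}
\dot{\vec x}_i=\sum_{j:(i,j)\in E}f_{ij}(d_{ij})\,(\vec x_j-\vec x_i),
\end{equation}
where $d_{ij}=|\vec x_i-\vec x_j|$ and $f_{ij}=f_{ji}$. This is the negative gradient flow of
\[
\Phi=\sum_{(i,j)\in E}\int_1^{d_{ij}}xf_{ij}(x)\,dx,
\]
which is invariant under rigid motions.

Chen \cite{Chen} proved that if $m=2$ and $\G$ is a triangulated Laman graph (TLG), then $\Phi$ is an equivariant Morse function for generic monotone laws. This property underlies the global stabilization theorem of \cite{CBB} and the Morse-theoretic counts of \cite{HA}. For agents on a line or a circle, see \cite{AH,LHA}.

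Two of the purposes named in \cite{Chen} are to describe regions of attraction and to understand the effect of perturbations. Nondegenerate equilibria are not enough for either. If an unstable manifold meets a stable manifold non-transversally, an arbitrarily small perturbation can change which equilibria are connected. Transversality is the standing hypothesis in the description of basin boundaries \cite{CHW}, and it is what makes a gradient flow structurally stable \cite{Palis,PS}. So we ask whether transversality can be achieved within the class \eqref{MODEL}.

Smale's theorem on gradient flows \cite{Smale} does not answer this, for two reasons. First, we may perturb only $|E|$ functions of one variable. A change of $f_{ij}$ near one distance acts only along one edge, and it acts every time $d_{ij}$ passes that distance. Second, flat configurations form invariant subspaces, and such subspaces can protect a non-transversal connection \cite{Field}.

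We prove that for monotone laws in the plane, neither is an obstruction, whatever the connected graph (Theorem~\ref{PLANE}). In space the second one is a real obstruction, and among 2-connected graphs exactly the subgraphs of TLGs escape it (Theorem~\ref{SPACE}). We know of no earlier generic transversality theorem for \eqref{MODEL}. For results within other restricted classes of systems, see \cite{BP} on reaction-diffusion equations and \cite{BDO} on discrete oscillator networks.

As in \cite{BP}, we use parametric transversality and an adjoint equation. The main step is to show that the effects of repeated passages through one distance cannot cancel. To do so we give a high derivative of the laws a dense set of jumps of very different sizes, which label the passages. The problem then reduces to a Lie algebra computation from the controllability theory of Chen and Brockett \cite{CB}.

Section II fixes the class of laws, and Section III states the main theorems. Section IV treats the critical set. Sections V--VII develop the perturbation argument. Section VIII proves two index inequalities needed in space, and Section IX completes the proofs.

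\section{Class of monotone interaction laws}

We use the class of \cite{Chen,CBB}. For $f\in C^1(\R_+,\R)$ put $\tilde f(d)=d\,f(d)$. Then $f\in\mathcal F$ if
\begin{itemize}
\item[C1.] $\tilde f'>0$ everywhere, and $\tilde f$ has a zero;
\item[C2.] $\int_d^1\tilde f(x)\,dx\to-\infty$ as $d\to0$.
\end{itemize}
The Whitney $C^1$-topology has basic neighborhoods $\{h:|h-f|+|h'-f'|<\delta\}$, where $\delta$ is a positive continuous function. The set $\mathcal F$ is open in this topology. An \emph{ensemble} is an element $f=(f_e)$ of the product $\Ens:=\mathcal F^{E}$.

We now write \eqref{MODEL} in matrix form. The centroid is conserved, and we put it at the origin. Let $L=\{z\in\R^N:\sum z_i=0\}$. A configuration is then an $N\times m$ matrix $p\in L^m$ with rows $\vec x_i$. For an edge $e=(i,j)$, let $b_e\in L$ be the difference of the $i$-th and $j$-th unit vectors. Put $A_e=b_eb_e^\top$, and write $u_e=b_e^\top u$ for $u\in L^m$. The configuration space is
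\[
P_m=\{p\in L^m: p_e\ne0\text{ for all }e\in E\}.
\]
Set $d_e=|p_e|$, $s_e=d_e^2/2$ and $g_e(s)=f_e(\sqrt{2s})$. We describe an ensemble by $f$ or by $g$, whichever is convenient. In the Frobenius inner product, $\nabla s_e=A_ep$. The map $s=(s_e):P_m\to\R_+^E$ is proper because $\G$ is connected. Its differential is $R_pu=(\langle p_e,u_e\rangle)_e$.

For $w\in\R^E$, let $\Omega(w)=\sum w_eA_e$, regarded as an operator on $L$. With $\Omega_p:=\sum g_e(s_e(p))A_e$, system \eqref{MODEL} becomes
\[
\dot p=-\Omega_p\,p .
\]
The Hessian $H_p$ of $\Phi$ satisfies
\begin{align}
H_pu&=\Omega_pu+\sum_e g_e'(s_e)(R_pu)_e\,A_ep,\label{H1}\\
\langle u,H_pu\rangle&=\sum_e\big(\tilde f_e'(d_e)|u_e^\parallel|^2+f_e(d_e)|u_e^\perp|^2\big),\label{H2}
\end{align}
where $u_e^\parallel$ and $u_e^\perp$ are the components of $u_e$ along and across $p_e$. We write $n_+,n_0,n_-$ for the numbers of positive, zero and negative eigenvalues.

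By C1 and C2, the sublevel sets of $\Phi$ in $P_m$ are compact. So solutions exist for all positive times and approach the set of equilibria. The following uniform bound is proved in the Appendix.

\begin{lem}\label{BOUND}
Each $f\in\Ens$ has a neighborhood $\mathcal U$ and a compact interval $I\subset\R_+$ such that $s(p)\in I^E$ for every equilibrium $p$ of every ensemble in $\mathcal U$.
\end{lem}

\section{Definitions and the main theorems}

\noindent{\it 1. Triangulated Laman graph.} A TLG is built from one edge by repeatedly joining a new vertex to both ends of an existing edge. A graph is a subgraph of a TLG if and only if it has no $K_4$ minor \cite[Sec.~7.3]{Diestel}. Two distinct edges are \emph{adjacent} if they share a vertex.

\medskip\noindent{\it 2. Morse--Bott potential.} We call $\Phi$ \emph{Morse--Bott} if its equilibria form finitely many disjoint compact connected submanifolds, the \emph{critical manifolds}, with tangent space $\ker H_p$ at each point $p$. For $m=2$, $\Phi$ is an \emph{equivariant Morse function} if in addition each critical manifold is a single $SO(2)$-orbit. This is the definition of \cite{Chen} with translations removed.

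\medskip\noindent{\it 3. Morse--Bott--Smale ensemble.} Let $\Phi$ be Morse--Bott, and let the laws be $C^k$ with $1\le k<\infty$. Each critical manifold $\Orb$ is normally hyperbolic. By \cite{HPS}, the points tending to $\Orb$ as $t\to+\infty$ and as $t\to-\infty$ form immersed $C^k$ manifolds $W^s(\Orb)$ and $W^u(\Orb)$, and each of these points tends to a single equilibrium. At $p\in\Orb$, their tangent spaces are the sums of the nonnegative and of the nonpositive eigenspaces of $H_p$, respectively. Both manifolds are $SO(m)$-invariant.

A \emph{connecting orbit} is a nonconstant trajectory in some $W^u(\Orb_-)\cap W^s(\Orb_+)$. The ensemble is \emph{Morse--Bott--Smale} if $\Phi$ is Morse--Bott and these two manifolds are transversal along every connecting orbit. For $m=2$, it is \emph{Morse--Smale} if moreover $\Phi$ is an equivariant Morse function.

\medskip\noindent{\it 4. Structural stability.} For $m=2$, the flow descends to the manifold of shapes $P_2/SO(2)$. An ensemble is \emph{structurally stable} if, for every nearby ensemble, some homeomorphism of this manifold carries the oriented trajectories of the one onto those of the other.

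\begin{theorem}\label{PLANE}
Let $m=2$, and let $\G$ be connected.
\begin{itemize}
\item[a)] The Morse--Bott--Smale ensembles contain a dense $G_\delta$ subset of $\Ens$.
\item[b)] The Morse--Smale ensembles are structurally stable. They form an open subset of $\Ens$, which is dense in the set of ensembles with an equivariant Morse potential.
\item[c)] If $\G$ contains a spanning TLG, for instance if $\G$ is a TLG or a complete graph, then the Morse--Smale ensembles are open and dense in $\Ens$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{SPACE}
Let $m=3$.
\begin{itemize}
\item[a)] If $\G$ is a connected subgraph of a TLG, then the Morse--Bott--Smale ensembles contain a dense $G_\delta$ subset of $\Ens$.
\item[b)] If $\G$ is 2-connected and is not a subgraph of a TLG, then some nonempty open subset of $\Ens$ contains no Morse--Bott--Smale ensemble.
\end{itemize}
\end{theorem}

A graph with $N\ge4$ that is generically rigid in $\R^3$ is 3-connected, so it falls under Theorem~\ref{SPACE}b). We do not claim openness in parts a). In space, we do not treat graphs that have both a cut vertex and a $K_4$ minor.

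\section{The critical set}

Stable manifolds must be available before we can perturb them, so we begin with the equilibria. The dimension count below is of the kind used for semidefinite programs in \cite{AHO}. For $\G$ a TLG, the last assertion is the theorem of \cite{Chen}.

\begin{lem}\label{REG}
There is an open dense set $\mathcal R\subset\Ens$ on which $\Phi$ is Morse--Bott and $s$ takes only finitely many values at equilibria. If $m=2$ and $\G$ contains a spanning TLG, then $\Phi$ is an equivariant Morse function on $\mathcal R$.
\end{lem}

\begin{proof}
We use standard facts about semialgebraic sets \cite{BCR}. Partition $\R^E$ into finitely many smooth semialgebraic manifolds $Z$, on each of which $\Omega(w)$ has constant rank. Then
\[
Y_Z=\{(p,w)\in P_m\times Z:\Omega(w)p=0\}
\]
is an open subset of a vector bundle over $Z$. Its tangent vectors are the pairs $(u,\dot w)$ with $\dot w\in T_wZ$ and
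\begin{equation}\label{TAN}
\Omega(w)u+\Omega(\dot w)p=0 .
\end{equation}
Let $\K=\ker\Omega(w)$, and let $Q\subset\R^E$ be spanned by the vectors $(y_ez_e)_e$ with $y,z\in\K$. Constancy of the rank gives $y^\top\Omega(\dot w)z=0$ for $\dot w\in T_wZ$. Hence
\begin{equation}\label{CHAIN}
R_p(\K^m)\subset Q\subset(T_wZ)^\perp .
\end{equation}
The map $\pi(p,w)=(s(p),w)$ has rank $\dim Z+\dim R_p(\K^m)$ on $Y_Z$. This is at most $|E|$, with equality only if both inclusions in \eqref{CHAIN} are equalities.

The set $\Lambda=\bigcup_Z\pi(Y_Z)$ is therefore semialgebraic of dimension at most $|E|$. It is closed in $\R_+^E\times\R^E$ because $s$ is proper. Take the images of all points where $\pi$ has rank less than $|E|$, together with the points near which $\Lambda$ is not a $C^1$ manifold of dimension $|E|$. Let $\Sigma$ be the closure of this set. Then $\dim\Sigma<|E|$.

Let $\mathcal R$ consist of the ensembles for which the graph of $s\mapsto(g_e(s_e))_e$ misses $\Sigma$ and is transversal to $\Lambda\setminus\Sigma$. This graph meets $\Lambda$ exactly over the values of $s$ at equilibria. So $\mathcal R$ is open by Lemma~\ref{BOUND}, and on $\mathcal R$ these values are finite in number.

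For density, apply Sard's theorem to the $C^1$ map $(s,w)\mapsto w-g(s)$ on the $|E|$-manifold $\Lambda\setminus\Sigma$. Almost every $c\in\R^E$ is a regular value and is not attained on $\Sigma$. Let $\chi$ be a smooth compactly supported function equal to $1$ near the interval $I$ of Lemma~\ref{BOUND}. For small such $c$, the ensemble $(g_e+c_e\chi)$ is in $\mathcal R$.

Now let $f\in\mathcal R$, let $p$ be an equilibrium, and put $w=g(s(p))$. The equilibria with this value of $s$ form a level set of $s:\K^m\to Q$. It is a regular level set, by equality in \eqref{CHAIN}. Its tangent space is $\{u\in\K^m:R_pu=0\}$, which lies in $\ker H_p$.

Conversely, let $H_pu=0$. By \eqref{H1}, equation \eqref{TAN} holds with $\dot w_e=g_e'(s_e)(R_pu)_e$. Pairing it with $\K^m$ gives $\dot w\perp R_p(\K^m)$, so $\dot w\in T_wZ$. Thus $(R_pu,\dot w)$ is tangent both to $\Lambda$ and to the graph of $g$, and it vanishes. So $R_pu=0$ and $u\in\K^m$. This proves that $\Phi$ is Morse--Bott, with
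\[
n_0(H_p)=mk-\dim Q,\qquad k:=\dim\K .
\]

Finally, suppose that $\G$ has a spanning TLG. A basis of $\K$ gives points $y_1,\dots,y_N$ that affinely span $\R^k$. Adjacent vertices get distinct points, since $p\in\K^m\cap P_m$. The number $\dim Q$ is the dimension of the span of the matrices $(y_i-y_j)(y_i-y_j)^\top$, $(i,j)\in E$.

Follow the construction of the TLG. The first edge contributes one dimension. Suppose that a new vertex $v$, joined to $i$ and $j$, enlarges the affine span. Choose $\xi$ orthogonal to the old edge vectors, with $\xi^\top(y_v-y_i)=1$. The old matrices annihilate $\xi$, and the two new ones send it to the independent vectors $y_v-y_i$ and $y_v-y_j$. Hence $\dim Q\ge2k-1$. For $m=2$ this gives $n_0(H_p)=1$.
\end{proof}

\section{Interaction laws with dense kinks}

In this section we construct a dense class of ensembles for which the contributions of different edges, or of different distances, can be told apart.

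Fix $r=3N+2$. Let $\mathcal A$ be the class of $C^{r-1}$ functions $h$ on an interval such that $h^{(r-1)}$ has finite right and left derivatives at every point. Let $\Delta h$ be the right derivative minus the left one. Then $\Delta h=0$ for $h\in C^r$. If $h,h_1,\dots,h_l\in\mathcal A$, $\Psi$ is smooth, and $\sigma\in C^r$ has $\dot\sigma\ne0$, then the compositions below are in $\mathcal A$, and
\begin{equation}\label{RULES}
\begin{aligned}
\Delta\Psi(h_1,\dots,h_l)&=\textstyle\sum_i\partial_i\Psi\cdot\Delta h_i,\\
\Delta(h\circ\sigma)&=\dot\sigma^{r-1}|\dot\sigma|\cdot(\Delta h)\circ\sigma .
\end{aligned}
\end{equation}
To see this, differentiate $r-1$ times. Every term that does not contain $h_i^{(r-1)}$ or $h^{(r-1)}$ is $C^1$.

We call an ensemble \emph{kinked} if each $g_e$ is in $\mathcal A$, and there is a dense sequence of distinct points $(e_k,\sigma_k)$ in $E\times\R_+$ such that
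\[
\Delta g_{e_k}(\sigma_k)=\epsilon_k>0,\qquad \epsilon_{k+1}/\epsilon_k\to0,
\]
while $\Delta g_e(\sigma)=0$ at all other points. The points $(e_k,\sigma_k)$ are the \emph{kinks}. Adding $C^r$ functions to the $g_e$ changes neither the kinks nor the $\epsilon_k$.

\begin{lem}\label{DENSE}
Kinked ensembles are dense in $\Ens$.
\end{lem}

\begin{proof}
Smooth ensembles are dense, so start with one. Fix a dense sequence of distinct points $(e_k,\sigma_k)$ and a continuous function $0<\delta\le1$. Let
\[
\psi_k(\sigma)=\chi_k(\sigma)\max(\sigma-\sigma_k,0)^r/r!,
\]
where $\chi_k$ is smooth, compactly supported and equal to $1$ near $\sigma_k$. Add $\epsilon_k\psi_k$ to $g_{e_k}$ for every $k$. Choose the $\epsilon_k$ to decrease so fast that $\epsilon_{k+1}/\epsilon_k\to0$ and $\epsilon_k|\psi_k^{(j)}|\le2^{-k}\delta$ for $j\le r$. The series converges in $C^{r-1}$. By dominated convergence, its one-sided derivatives of order $r$ can be computed term by term. Since $\delta$ is arbitrary, the lemma follows.
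\end{proof}

\begin{lem}\label{IND}
Let $f$ be kinked, and let $J$ be an open interval. For $j=1,\dots,l$, let $c_j\in E$, let $\alpha_j:J\to\R$ be continuous, and let $\tau_j:J\to\R_+$ be continuous and strictly monotone. Suppose that for each $t\in J$ the pairs $(c_j,\tau_j(t))$ are distinct and
\[
\sum_j\alpha_j(t)\,\Delta g_{c_j}(\tau_j(t))=0 .
\]
Then every $\alpha_j$ vanishes identically.
\end{lem}

\begin{proof}
Suppose not. After shrinking $J$ and discarding terms that vanish identically, we have $l\ge1$ and $1/\kappa\le|\alpha_j|\le\kappa$ for some $\kappa$ and all $j$. Choose $k_0$ such that $\epsilon_{k+1}<\epsilon_k/(l\kappa^2)$ for $k\ge k_0$.

The pair $(c_1,\tau_1(t))$ is a kink for infinitely many $t$. Only finitely many $t$ make some $(c_j,\tau_j(t))$ one of the first $k_0$ kinks. So for some $t$ the sum has nonzero terms, and they come from distinct kinks of index greater than $k_0$. The term of least index exceeds the sum of the others in absolute value, a contradiction.
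\end{proof}

Below, \emph{comparing jumps} in an identity means applying $\Delta$, expanding by \eqref{RULES}, collecting the terms that have the same edge and the same function $\tau_j$, and using Lemma~\ref{IND}.

\section{The transition matrix along a trajectory}

Along a trajectory, define $X(t)\in GL(L)$ by
\[
\dot X=-\Omega_{p(t)}X,\qquad X(0)=\mathrm{Id}.
\]
Then $p(t)=X(t)p(0)$, so the rank of $p(t)$ is constant. In this section we show that $X(T)$ can be moved in every direction by changing one law on one interval.

\begin{theorem}\label{SUB}
Let $f$ be kinked, and let $p:[0,T]\to P_m$ be a nonconstant trajectory. Let $a\in E$, and let $J$ be a nonempty open interval in the range of $s_a(p(t))$. Replace $g_a$ by $g_a+\beta$ with $\beta\in C_c^\infty(J)$, keeping $p(0)$ fixed. Then the derivative of $X(T)$ with respect to $\beta$ at $\beta=0$ maps onto $\mathfrak{gl}(L)$.
\end{theorem}

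We write $s_e(t)$ for $s_e(p(t))$, and we put $w_e(t)=g_e(s_e(t))$ and
\[
\Gamma_{ec}=\langle A_ep,A_cp\rangle=(b_e^\top b_c)\langle p_e,p_c\rangle .
\]
The functions $p$, $s_e$ and $\Gamma_{ec}$ are $C^r$ in $t$, and
\begin{equation}\label{SDOT}
\dot s_e=-\sum_c\Gamma_{ec}w_c .
\end{equation}
Since $\Gamma_{ee}=2d_e^2$, and $|\Gamma_{ec}|\le d_ed_c$ for $e\ne c$, we have
\begin{equation}\label{GRAM}
\Gamma_{ee}\Gamma_{cc}>\Gamma_{ec}^2\qquad(e\ne c).
\end{equation}
Call a time \emph{good} if $\dot s_e\ne0$ for all $e$, and $\Gamma_{ec}\ne0$ for all adjacent $e,c$. The next two lemmas assume the hypotheses of Theorem~\ref{SUB}.

\begin{lem}\label{GOOD}
The good times are open and dense in $(0,T)$.
\end{lem}

\begin{proof}
Openness is clear. Every interval has a subinterval on which each $s_e$ is either constant or has nowhere vanishing derivative. In the second case we say that $e$ moves. Some edge moves, because $\Phi$ decreases strictly.

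For a smooth function $\Psi$ on $P_m$, let $D_c\Psi=\langle\nabla\Psi,A_cp\rangle$. If $\Psi(p(t))$ is constant on a further subinterval, then $\sum_cw_cD_c\Psi=0$ there. Comparing jumps gives $D_c\Psi=0$ there for every moving $c$.

Let $c$ move, and let $e$ be adjacent to $c$. Direct computation gives
\[
D_cs_e=\Gamma_{ec},\qquad D_c\Gamma_{ec}=d_c^2+2\Gamma_{ec}.
\]
By the second formula, $\Gamma_{ec}$ vanishes identically on no subinterval. By the first, $s_e$ is then not constant, so $e$ moves. As $\G$ is connected, all edges move, and the lemma follows.
\end{proof}

\begin{lem}\label{SYNC}
Let $t_1,t_2:J'\to(0,T)$ be local inverses of $s_a$ on an interval $J'$, with good values and with $t_1(\sigma)\ne t_2(\sigma)$ for all $\sigma$. If $e\ne a$, then $s_e\circ t_1$ and $s_e\circ t_2$ agree on no subinterval.
\end{lem}

\begin{proof}
Suppose that they do, and pass to that subinterval. Shrink it so that, for every edge, the two compositions agree either everywhere or nowhere. Let $S$ be the set of edges for which they agree. It contains $a$ and some other edge. It is not all of $E$, because $\Phi(p(t_1))\ne\Phi(p(t_2))$.

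For $e\in S$, the function $v_e=\dot s_e/\dot s_a$ satisfies $v_e\circ t_1=v_e\circ t_2$. By \eqref{SDOT},
\begin{equation}\label{JV}
\Delta v_e=-\frac1{\dot s_a}\sum_c(\Gamma_{ec}-v_e\Gamma_{ac})\,\Delta w_c .
\end{equation}
Comparing jumps gives
\begin{equation}\label{PROP}
\Gamma_{ec}=v_e\Gamma_{ac}\quad\text{on }t_1(J')
\end{equation}
for all $e\in S$ and $c\notin S$.

Choose $c\notin S$ adjacent to some edge of $S$. Then \eqref{PROP} shows that $\Gamma_{ac}\ne0$. Hence, for every $e\in S$, the function $v_e=\Gamma_{ec}/\Gamma_{ac}$ is $C^r$ on $t_1(J')$, and $\Delta v_e=0$ there. By \eqref{JV} and Lemma~\ref{IND}, equation \eqref{PROP} now holds for all $c\in E$. Taking $e\in S\setminus\{a\}$, with $c=a$ and with $c=e$, contradicts \eqref{GRAM}.
\end{proof}

\medskip\noindent{\it Proof of Theorem~\ref{SUB}.} Write the first variation of $X$ as $\Xi X$, so that the variation of $p$ is $\Xi p$. Then $\Xi(0)=0$ and
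\[
\dot\Xi=[\Xi,\Omega_p]-\sum_cg_c'(s_c)\langle A_cp,\Xi p\rangle A_c-\beta(s_a)A_a .
\]
Let $M(T)\in\mathfrak{gl}(L)$ be orthogonal to $\Xi(T)$ for all $\beta$. We must show that $M(T)=0$. Extend it to $[0,T]$ by the linear equation
\begin{equation}\label{ADJ}
\dot M=[\Omega_p,M]+\sum_cg_c'(s_c)\,\mu_c\,A_cpp^\top,
\end{equation}
where $\mu_c:=\langle M,A_c\rangle$. Then $\frac d{dt}\langle M,\Xi\rangle=-\beta(s_a)\mu_a$, so
\begin{equation}\label{MEL}
\int_0^T\beta(s_a(t))\,\mu_a(t)\,dt=0\quad\text{for all }\beta\in C_c^\infty(J).
\end{equation}

\noindent{\it i) The jumps of the adjoint.} The function $M$ is $C^{r-1}$. On an interval of good times, put $\rho_e=\mu_e/\dot s_e$, which is also $C^{r-1}$. By \eqref{ADJ},
\[
\dot\mu_e=\langle[\Omega_p,M],A_e\rangle+\sum_c\Gamma_{ec}\,\rho_c\,\dot w_c .
\]
Differentiating $r-2$ more times shows that $\mu_e^{(r-1)}$ differs from $\sum_c\Gamma_{ec}\rho_cw_c^{(r-1)}$ by a $C^1$ function. So $\mu_e\in\mathcal A$ and $\Delta\mu_e=\sum_c\Gamma_{ec}\rho_c\Delta w_c$. Together with \eqref{SDOT}, this gives
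\begin{equation}\label{JR}
\Delta\rho_e=\frac1{\dot s_e}\sum_c\Gamma_{ec}\,(\rho_e+\rho_c)\,\Delta w_c .
\end{equation}

\noindent{\it ii) Separating the passages.} By Sard's theorem, we may shrink $J$ so that it contains no critical value of $s_a$ and neither $s_a(0)$ nor $s_a(T)$. Its preimage is then the disjoint union of the images of finitely many $C^r$ local inverses $t_1,\dots,t_l$, with $l\ge1$. By Lemmas~\ref{GOOD} and~\ref{SYNC}, we may shrink $J$ further so that all $t_j(\sigma)$ are good, and so that for each $e\ne a$ the $l$ numbers $s_e(t_j(\sigma))$ are distinct. Changing variables in \eqref{MEL} gives
\[
\sum_j\pm\rho_a(t_j(\sigma))=0\qquad(\sigma\in J),
\]
with constant signs.

Let $c$ be adjacent to $a$. Comparing jumps in this identity by means of \eqref{JR}, we get $\rho_a+\rho_c=0$ on $t_1(J)$. Now compare jumps in $\rho_a+\rho_c=0$. The coefficient of $\Delta w_a$ is
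\[
\frac{2\Gamma_{aa}\rho_a}{\dot s_a}+\frac{\Gamma_{ca}(\rho_c+\rho_a)}{\dot s_c}=\frac{2\Gamma_{aa}\rho_a}{\dot s_a},
\]
so $\rho_a=0$ on $t_1(J)$. Whenever $\rho_e=0$ on $t_1(J)$, formula \eqref{JR} and Lemma~\ref{IND} give the same for every edge adjacent to $e$. Hence all $\mu_e$ vanish on $t_1(J)$.

\medskip\noindent{\it iii) Lie brackets.} On $t_1(J)$ we now have $\dot M=[\Omega_p,M]$, so $M$ is $C^r$ there. Let $\mathfrak a$ be the space of all $B\in\mathfrak{gl}(L)$ with $\langle M,B\rangle=0$ on $t_1(J)$. It contains every $A_e$. For $B\in\mathfrak a$, differentiation gives
\[
\sum_ew_e\langle M,[A_e,B]\rangle=0,
\]
and comparing jumps gives $[A_e,B]\in\mathfrak a$. So $\mathfrak a$ contains the Lie algebra generated by the $A_e$.

This algebra is $\mathfrak{gl}(L)$, as in \cite{CB}. Indeed, for distinct vertices $i,j,k$,
\[
[A_{ij},[A_{ij},A_{jk}]]=2(A_{jk}-A_{ik}).
\]
By connectivity the algebra contains $A_{ij}$ for all pairs $i\ne j$. These span the symmetric operators on $L$, whose commutators span the skew ones. Thus $M=0$ on $t_1(J)$, and $M(T)=0$ by \eqref{ADJ}. \hfill$\blacksquare$

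\section{Connecting orbits in general position}\label{GP}

We now turn Theorem~\ref{SUB} into statements about connecting orbits. First, monotonicity rules out the lowest rank.

\begin{lem}\label{LINE}
No connecting orbit has rank one.
\end{lem}

\begin{proof}
Along such an orbit the agents stay on a fixed line, and each $p_e$ keeps its direction, also at the two limiting equilibria. The configurations on this line with these directions form a convex set. By \eqref{H2} and C1, $\Phi$ is strictly convex on it. So the two limits coincide, although $\Phi$ decreases strictly along the orbit.
\end{proof}

\begin{lem}\label{GDELTA}
The Morse--Bott--Smale ensembles in $\mathcal R$ form a $G_\delta$ set.
\end{lem}

\begin{proof}
Along a connecting orbit, the pairing of solutions of $\dot u=-H_pu$ and $\dot\lambda=H_p\lambda$ is constant. As $t\to\infty$, the tangent space of $W^s$ tends to the nonnegative eigenspace of the limiting Hessian. Differentiating $|\lambda|^2$ and $|u|^2$ shows that solutions $\lambda$ normal to $W^s$ decay exponentially, while solutions $u$ tangent to $W^s$ grow subexponentially. So $\lambda$ is normal to $W^s$ if and only if it decays exponentially as $t\to\infty$. The same holds for $W^u$ as $t\to-\infty$.

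Let $\mathcal C_k$ be the set of ensembles that have a trajectory with $1/k\le s_e(t)\le k$ for all $e$ and all $t\in\R$, together with a solution $\lambda$ such that $|\lambda(0)|=1$ and $|\lambda(t)|\le k\exp(-|t|/k)$. Such a trajectory cannot be constant. By the Arzel\`a--Ascoli theorem, $\mathcal C_k$ is closed. The set in the lemma is $\mathcal R\setminus\bigcup_k\mathcal C_k$.
\end{proof}

It remains to prove density. By Lemmas~\ref{REG} and~\ref{DENSE}, it is enough to approximate a kinked $f\in\mathcal R$, which we now fix.

For each edge $e$, choose a nondegenerate compact interval strictly between each two consecutive equilibrium values of $s_e$. Let $J_e$ be the union of these finitely many intervals. Let $\mathcal B$ be a small open ball about $0$ in the separable Banach space of families $\beta=(\beta_e)$, where $\beta_e$ is $C^r$ and supported in $J_e$.

For $\beta\in\mathcal B$, the ensemble $g+\beta$ is kinked and lies in $\mathcal R$. Its vector field does not depend on $\beta$ in the neighborhood
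\[
U=\{p:s_e(p)\notin J_e\text{ for all }e\}
\]
of the equilibria. By Lemma~\ref{BOUND}, it has no zeros outside $U$ if $\mathcal B$ is small. So the critical manifolds do not depend on $\beta$. Neither do their local manifolds $W^s_\loc,W^u_\loc\subset U$, which we take positively and negatively invariant, respectively.

Let $X_\beta(T,q)$ be the transition matrix of the trajectory that starts at $q$. It is $C^{r-1}$ in $(\beta,q)$. Every connecting orbit from $\Orb_-$ to $\Orb_+$ contains a point $q\in W^u_\loc(\Orb_-)$ such that $X_\beta(T,q)q\in W^s_\loc(\Orb_+)$ for some integer $T\ge1$.

\begin{lem}\label{GEN}
Let $\Orb_-\ne\Orb_+$ be critical manifolds, and let $W\subset W^u_\loc(\Orb_-)$ be a $C^{r-1}$ submanifold. Let $\mathcal N\subset W\times GL(L)$ be a $C^{r-2}$ submanifold such that $Xq\in W^s_\loc(\Orb_+)$ for all $(q,X)\in\mathcal N$. Then, for a residual set of $\beta\in\mathcal B$, the maps
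\begin{equation}\label{EV}
W\ni q\mapsto(q,X_\beta(T,q)),\qquad T=1,2,\dots,
\end{equation}
are all transversal to $\mathcal N$.
\end{lem}

\begin{proof}
Suppose that $(\beta,q)$ is mapped into $\mathcal N$. Then $q$ lies on a connecting orbit. Since $\Phi$ differs at its two ends, so does some $s_a$. The orbit is in $U$ for $t\le0$ and for $t\ge T$. So $s_a$ runs through a whole interval of $J_a$ during $[0,T]$. By Theorem~\ref{SUB}, applied to $g+\beta$, the map \eqref{EV} is a submersion in the variables $(\beta,q)$ at this point.

The transversal density theorem \cite{AR} says that if a $C^k$ map on $\mathcal B\times W$ is transversal to a $C^k$ submanifold and $k>\dim W$, then so is its restriction to $\{\beta\}\times W$, for a residual set of $\beta$. It applies with $k=r-2$.
\end{proof}

\begin{lem}\label{FULL}
For a residual set of $\beta\in\mathcal B$, transversality holds along every connecting orbit of rank $m$.
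\end{lem}

\begin{proof}
Let $W$ be the set of points of rank $m$ in $W^u_\loc(\Orb_-)$. The map $(q,X)\mapsto Xq$ is a submersion from $W\times GL(L)$ to $L^m$. Let $\mathcal N$ be the preimage of $W^s_\loc(\Orb_+)$. Transversality of \eqref{EV} to $\mathcal N$ means that the time-$T$ map, restricted to $W$, is transversal to $W^s_\loc(\Orb_+)$. Now apply Lemma~\ref{GEN} to the finitely many pairs $\Orb_\pm$.
\end{proof}

\section{The inertia of the Hessian matrix\\ at a planar equilibrium}

In space we must also handle connecting orbits of rank two. For these we compare the index of a planar equilibrium within its plane with its index in the normal direction. The comparison is related to the index formula for TLGs in \cite{CBB}. Its proof uses series and parallel reductions, as does the reduced system of \cite{Chen}, but here the reduced edges may have length zero.

\begin{theorem}\label{INERTIA}
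Let $\G$ be connected with no $K_4$ minor, let $f\in\Ens$, and let $p\in P_2$ be an equilibrium. Then the Hessian on $L^2$ satisfies
\[
n_-(H_p)\ge n_-(\Omega_p),\quad n_+(H_p)\ge N-1+n_+(\Omega_p).
\]
\end{theorem}

We will flatten $p$ onto a line. The next lemma shows that no eigenvalue crosses zero on the way.

\begin{lem}\label{KER}
Let $\G$ have no $K_4$ minor. Let $p\in P_2$ and $\Omega(w)p=0$, and let $k_e>0$ for all $e$. Let $H$ be the symmetric operator on $L^2$ with
\[
\langle u,Hu\rangle=\sum_e\big(k_e|u_e^\parallel|^2+w_e|u_e^\perp|^2\big).
\]
Then $\ker H=\{u:R_pu=0,\ \Omega(w)u=0\}$.
\end{lem}

\begin{proof}
If $R_pu=0$, then $Hu=\Omega(w)u$. So it suffices to show that $Hu=0$ implies $R_pu=0$. Given $Hu=0$, put $F_e=w_ep_e$ and $F'_e=k_eu_e^\parallel+w_eu_e^\perp$. These data have three properties.
\begin{itemize}
\item[1)] $p_e$ and $u_e$ are differences of functions on the vertices.
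\item[2)] $F$ and $F'$ are flows with zero divergence at every vertex.
\item[3)] $p_e\wedge F_e=0$ and $u_e\wedge F_e+p_e\wedge F'_e=0$.
\end{itemize}

Consider any $\R^2$-valued data with these properties on an oriented multigraph with no $K_4$ minor, now allowing $p_e=0$. Put $h_e=\langle u_e^\perp,(F'_e)^\perp\rangle$, with components taken across the line spanned by $p_e$ and $F_e$. Put $h_e=0$ if both of these vectors vanish. By 3), $h_e=0$ as soon as one of them vanishes. Reversing an edge changes the sign of its four vectors and preserves $h_e$.

We claim that $\sum_eh_e=0$, and use induction on the number of edges. A simple graph with no $K_4$ minor has a vertex of degree at most two. So, after deleting isolated vertices, one of the following reductions applies.

A loop has $p_e=0$, and an edge at a vertex of degree one has $F_e=F'_e=0$. In both cases $h_e=0$, and we delete the edge.

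Two parallel edges, oriented alike, have the same $(p_e,u_e)$. We merge them and add their flows. The numbers $h_e$ add if $p_e\ne0$, and they all vanish otherwise.

The two edges at a vertex of degree two, oriented as a path, have the same $(F_e,F'_e)$. We replace them by one edge and add their vectors $(p_e,u_e)$. The numbers $h_e$ add if $F_e\ne0$, and they all vanish otherwise.

Each reduction yields a minor and preserves 1)--3), so the claim holds. For the original data, $h_e=w_e|u_e^\perp|^2$. Hence $0=\langle u,Hu\rangle=\sum_ek_e|u_e^\parallel|^2$, and $R_pu=0$.
\end{proof}

\medskip\noindent{\it Proof of Theorem~\ref{INERTIA}.} Rotate $p=(x,y)$, where $x,y\in L$, so that $x_e\ne0$ for all $e$. Keep $w_e=f_e(d_e)$ and $k_e=\tilde f'_e(d_e)$ fixed. For $0\le\tau\le1$, let $H^\tau$ be the operator of Lemma~\ref{KER} for the configuration $(x,\tau y)$. It is continuous in $\tau$, and $H^1=H_p$. Its kernel is
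\[
\{(\xi,\eta)\in(\ker\Omega_p)^2:\ x_e\xi_e+\tau y_e\eta_e=0\text{ for all }e\},
\]
which has the same dimension for all $\tau>0$. So the inertia of $H^\tau$ is constant on $(0,1]$. Finally $H^0=\Omega(k)\oplus\Omega_p$, and $\Omega(k)$ is positive definite. The nonzero eigenvalues of $H^0$ keep their signs for small $\tau$, which gives both inequalities. \hfill$\blacksquare$

\section{Proofs of the main theorems}

\subsection{Proof of Theorem~\ref{PLANE}}

By Lemma~\ref{LINE}, every connecting orbit in the plane has rank two. So part a) follows from Lemmas~\ref{FULL} and~\ref{GDELTA}.

The potential is an equivariant Morse function exactly when all zeros of the vector field on $P_2/SO(2)$ are hyperbolic. By Lemma~\ref{BOUND}, this is an open condition. So part a) gives the density statement in b).

Let $f$ be Morse--Smale. Choose a sublevel set $D$ of $\Phi$ in $P_2/SO(2)$ whose interior contains $\{s\in I^E\}$. It is a compact manifold with boundary, and the field points strictly inward. The field has finitely many equilibria, all hyperbolic, with transversal invariant manifolds, and it has no other nonwandering points. Such fields form a $C^1$-open set and are structurally stable; see \cite{Palis,PS}, and \cite{Robinson} for manifolds with boundary.

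For ensembles near $f$, all equilibria lie in $D$, and hence so do all connecting orbits. These ensembles are therefore Morse--Smale, and their flows on $D$ are equivalent to that of $f$. Every trajectory outside $D$ crosses $\partial D$ exactly once, and its potential tends to infinity in backward time. So the complement of $D$ is homeomorphic to $\partial D\times(0,\infty)$, with the trajectories as rays. The equivalence extends along these rays. This proves b). Part c) follows from b) and Lemma~\ref{REG}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{SPACE}a)}

We keep the setting of Section~\ref{GP}. By Lemmas~\ref{LINE}, \ref{GDELTA} and~\ref{FULL}, it remains to treat orbits of rank two for a residual set of $\beta$. After a rotation, such an orbit lies in $P_2\subset P_3$, the fixed set of the reflection in the third coordinate. The critical manifolds $\Orb_\pm$ at its ends are invariant under this reflection, and we choose their local manifolds to be invariant too.

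At a point $q\in P_2$, the tangent space of $W^u_\loc(\Orb_-)$ then splits into the tangent space of $W^u_\loc(\Orb_-)\cap P_2$ and a subspace $L^u_q\subset L$ of variations of the third column. Define $L^s_q$ in the same way for $W^s_\loc(\Orb_+)$. By rotation invariance, these subspaces contain the column space $\mathrm{col}(q)$. By \eqref{H1}, the linearized flow acts on the third column by $X(t)$, and the Hessian at a planar equilibrium $p$ is the direct sum of the planar Hessian and $\Omega_p$.

Let $W_-$ and $W_+$ be components of $W^u_\loc(\Orb_-)\cap P_2$ and of $W^s_\loc(\Orb_+)\cap P_2$. They contain equilibria $p_-$ and $p_+$. On $W_-$, the space $L^u_q$ has dimension $k_-:=N-1-n_+(\Omega_{p_-})$. On $W_+$, the space $L^s_q$ has codimension $k_+:=n_-(\Omega_{p_+})$. Theorem~\ref{INERTIA} says that
\begin{equation}\label{COUNT}
\dim W_-\le k_-,\qquad \operatorname{codim}_{P_2}W_+\ge k_+ .
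\end{equation}

Let $W$ be the set of points of rank two in $W_-$, and let
\[
\mathcal N=\{(q,X)\in W\times GL(L):Xq\in W_+\}.
\]
This is a submanifold of codimension at least $k_+$. For $(q,X)\in\mathcal N$, the matrix $X$ induces a linear map
\[
L^u_q/\mathrm{col}(q)\longrightarrow L/L^s_{Xq}
\]
between spaces of dimensions $k_--2$ and $k_+$. Let $\mathcal N_j\subset\mathcal N$ be the set where its cokernel has dimension $j\ge1$.

Adding to $X$ a small operator that vanishes on $\mathrm{col}(q)$ preserves $Xq$, and it varies the induced map in any desired direction. So $\mathcal N_j$, if nonempty, is a $C^{r-2}$ submanifold of $\mathcal N$ of codimension
\[
j\,(k_--2-k_++j)\ge k_--1-k_+ .
\]
Here the second factor is the dimension of the kernel, so it is nonnegative. By \eqref{COUNT}, $\mathcal N_j$ has codimension at least $\dim W-1$ in $W\times GL(L)$.

Apply Lemma~\ref{GEN} to the countably many manifolds $\mathcal N$ and $\mathcal N_j$. For a residual set of $\beta$, transversality to $\mathcal N$ gives transversality within $P_2$. Moreover, the preimage of each $\mathcal N_j$ under \eqref{EV} is a manifold of dimension at most one.

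But if $q$ is in this preimage, so are all points obtained from $q$ by a small time shift and a small planar rotation. These form a surface, because $\nabla\Phi(q)$ is nonzero and orthogonal to the rotation orbit. So the preimage is empty. Thus $XL^u_q+L^s_{Xq}=L$ along every planar connecting orbit, which is transversality in the normal direction. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{SPACE}b)}

We construct a collinear saddle whose unstable trajectories stay planar, in a system where every planar equilibrium is unstable in space. The second property uses the fact, familiar from \cite{BC}, that a $K_4$ minor allows edge lengths that can be realized in space but not in the plane.

Since $\G$ is connected and has a $K_4$ minor, $V$ is the disjoint union of connected sets $V_1,\dots,V_4$, any two of which are joined by an edge. Let $E^-$ be the set of edges with exactly one end in $V_4$.

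\medskip\noindent{\it i) A collinear stress.} Take $w\in\R^E$ negative on $E^-$ and positive elsewhere, and multiply its entries on $E^-$ by $\tau\ge0$. For $\tau=0$, the resulting operator $\Omega$ is positive semidefinite, and its kernel is spanned by the centered indicator of $V_4$. For $\tau>0$, the quadratic form is negative on that vector. For large $\tau$ there are at least two negative eigenvalues, since $|E^-|\ge2$. So the second smallest eigenvalue vanishes for some $\tau>0$. It follows that the vectors $w$ with these signs, with $n_-(\Omega(w))=1$ and with $\det\Omega(w)=0$, form a semialgebraic set of dimension at least $|E|-1$.

By the matrix-tree theorem, $\det\Omega(w)$ is $N$ times the spanning tree polynomial of $\G$. This polynomial is irreducible. Indeed, it has degree one in each variable, so its factors would involve disjoint sets of variables. That would split the cycle matroid of a 2-connected graph. Hence the common zeros of the polynomial and any one of its partial derivatives have dimension at most $|E|-2$.

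We can therefore choose $w$ as above so that all the partial derivatives $b_e^\top\mathrm{adj}(\Omega(w))\,b_e$ are nonzero. Then
\[
n_-(\Omega(w))=n_0(\Omega(w))=1,
\]
and the kernel is spanned by a vector $x$ with $x_e\ne0$ for all $e$.

\medskip\noindent{\it ii) The ensemble.} Choose a nondegenerate tetrahedron $y_1y_2y_3y_4$ whose edges at $y_4$ are longer than all $|x_e|$, and whose other edges are shorter than all $|x_e|$. Place the agents of $V_i$ at distinct points within distance $\eta$ of $y_i$. After centering, this gives $\bar p\in P_3$, with edge lengths $\bar d_e$.

For small $\eta$, the number $|x_e|-\bar d_e$ has the sign of $w_e$. Also, no planar configuration has the lengths $\bar d_e$. Otherwise, letting $\eta\to0$ would give a congruent copy of the tetrahedron in the plane. Define $f\in\Ens$ by
\[
f_e(d)=c_e\,(1-\bar d_e^{\,2}/d^2),
\]
with $c_e>0$ chosen so that $f_e(|x_e|)=w_e$. Then $(x,0,0)$ is an equilibrium.

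Let $q$ be any planar equilibrium, with edge lengths $d_e$. We compare stress energies, as in \cite{Connelly}. Since $\Omega_qq=0$,
\begin{align*}
\langle\bar p,\Omega_q\bar p\rangle&=\sum_ef_e(d_e)(\bar d_e^{\,2}-d_e^2)\\
&=-\sum_ec_e\,(\bar d_e^{\,2}-d_e^2)^2/d_e^2<0 .
\end{align*}
So $n_-(\Omega_q)\ge1$ at every planar equilibrium. By Lemma~\ref{BOUND} and compactness, this remains true for all ensembles near $f$.

The Hessian along the line is positive definite. So each nearby ensemble also has an equilibrium $p=(x',0,0)$ near $(x,0,0)$. The kernel of $\Omega_p$ contains $x'$, and the other eigenvalues keep their signs. Hence $n_-(\Omega_p)=n_0(\Omega_p)=1$.

\medskip\noindent{\it iii) The connecting orbit.} Consider such a nearby ensemble, and suppose that its potential is Morse--Bott. By \eqref{H2}, $H_p$ is the direct sum of a positive definite block and two copies of $\Omega_p$. So the critical manifold $\Orb_-$ through $p$ has $\dim W^u(\Orb_-)=4$.

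The planar Hessian at $p$ has a negative eigenvalue. So some nonconstant trajectory in $P_2$ tends to $p$ as $t\to-\infty$. As $t\to\infty$, it tends to a planar equilibrium $q$ in a critical manifold $\Orb_+$. Since $n_-(\Omega_q)\ge1$, the manifold $W^s(\Orb_+)$ has positive codimension.

By Lemma~\ref{LINE} the trajectory has rank two. Hence its velocity and the three infinitesimal rotations are linearly independent. These four vectors are tangent to both invariant manifolds, and they span the tangent space of $W^u(\Orb_-)$. So that tangent space lies in the tangent space of $W^s(\Orb_+)$, and the intersection is not transversal. \hfill$\blacksquare$

\section*{Appendix}

We prove Lemma~\ref{BOUND}. By C1 and C2, $\tilde f_e(d)\to-\infty$ as $d\to0$. So there are positive numbers $\ell_0,\ell_1,\kappa$ such that, for all $e$,
\[
\tilde f_e(\ell_1)>0,\quad\tilde f_e(N\ell_1)<\kappa,\quad\tilde f_e(\ell_0)<-|E|\kappa .
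\]
Let $\mathcal U$ be the open set of ensembles that satisfy these inequalities, and let $p$ be an equilibrium of one of them.

Take a hyperplane with unit normal $\nu$ that contains no agent. Summing the equilibrium equations of the agents on one side gives
\begin{equation}\label{CUT}
\sum_{c\text{ crossing}}\tilde f_c(d_c)\,\frac{|\langle p_c,\nu\rangle|}{d_c}=0 .
\end{equation}
Fix an edge $e$ and take $\nu=p_e/d_e$. If $d_e\ge N\ell_1$, then the projections of the agents on $\nu$ leave a gap longer than $\ell_1$ between the ends of $e$. For a hyperplane in this gap, all terms of \eqref{CUT} are positive, which is impossible.

So $d_e<N\ell_1$, and hence $\tilde f_e(d_e)<\kappa$, for every edge. Now \eqref{CUT}, for a hyperplane that crosses $e$ perpendicularly, gives $\tilde f_e(d_e)>-|E|\kappa$. Thus $\ell_0<d_e<N\ell_1$. \hfill$\blacksquare$

\end{document}
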